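# Gradient Projection When Only the Norm of the Gradient Is Lipschitz

Claude

*Autonomous unpublished manuscript*

Li, Sun, and Qu choose the stepsize of sparse gradient projection from a Lipschitz quotient of the gradient along the projection arc. We ask which functions keep this quotient bounded. Without constraints, they are exactly those for which the scalar function $\|\nabla f\|$ is Lipschitz, and a local form of this equivalence holds on the maximal faces of the sparse set. For such functions, the classical descent inequality survives up to an error of sixth order in the stepsize, whose sharp coefficient is $1/3$. A Lipschitz condition on restricted gradient norms also lets sparse gradient projection use a constant stepsize.

## 1. Introduction

We consider the problem

$$\min f(x)\quad\text{s.t.}\quad x\in C:=\{x\in R^n_+:\|x\|_0\le s\},\tag{1}$$

where $f\in C^1(R^n)$, $1\le s<n$, and $\|x\|_0$ is the size of the support of $x$. Nonnegative compressed sensing is a standard instance.

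Beck and Eldar [1] analyzed iterative hard thresholding for Lipschitz gradients. Pan, Zhou, Xiu, and Qi [2] treated (1) under restricted strong smoothness. To dispense with that assumption, Li, Sun, and Qu [3] proposed stepsizes $\alpha_k\le1/(3L_k)$, where

$$L_k=\sup_{\alpha>0}\frac{\|\nabla f(z^k(\alpha))-\nabla f(x^k)\|}{\|z^k(\alpha)-x^k\|},\qquad z^k(\alpha)=x^k+\theta\big(P_C(x^k-\alpha\nabla f(x^k))-x^k\big).\tag{2}$$

For unconstrained problems, Zhang and Yin [4] obtained the usual convex rates when $\nabla f$ is Lipschitz on descent segments. Mishkin et al. [5] gave rates in terms of directional smoothness along the iterates. Olikier and Waldspurger [6] proved stationarity of accumulation points for backtracking gradient projection with a merely continuous gradient.

The convergence proof in [3] uses stepsizes bounded away from zero (see its equation (35)), so it needs $L_k$ to be bounded and not just finite. Conditions of this kind are hypotheses in the works above, and we know of no description of the functions that satisfy them. We therefore ask: *for which $f$ is the quotient (2) uniformly bounded?*

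The answer is governed by the slope $h=\|\nabla f\|$.

1. Without constraints, the supremum of the quotient lies between $\operatorname{Lip}(h)$ and $\frac92\operatorname{Lip}(h)$ in every dimension. On $C$, a bounded quotient forces the stopping residual of [3] to be Lipschitz on each maximal face, and there is a local converse (Theorem 1).

2. If $h$ is $L$-Lipschitz, then $\nabla f$ need not be locally Lipschitz, yet the stepsize $1/L$ still decreases $f$. Moreover, uniformly in $f$, $x$, and $n$, as $\alpha L\to0$,
$$f(x-\alpha\nabla f(x))\le f(x)-\alpha\Big(1-\frac{\alpha L}{2}-\big(\tfrac13+o(1)\big)(\alpha L)^5\Big)\|\nabla f(x)\|^2.$$
Both the exponent and the coefficient of the last term are optimal (Theorem 2).

3. If the slope is Lipschitz on each $2s$-sparse coordinate subspace, gradient projection for (1) has the usual $O(\varepsilon^{-2})$ complexity, with constants independent of $n$ and $s$ (Theorem 3).

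Our proofs treat $\|\nabla f\|=h$ as an eikonal equation. Fractional regularity for equations of this type is known from Albano [7] and from Andersson, Shahgholian, and Weiss [8]. Lemmas 2 and 3 belong to that theory and use its standard perturbation of minimizing paths [9]. We prove them because we need explicit constants. The closest analogue of Theorem 1 that we know relates bounded sources in scalar balance laws to Lipschitz continuity along characteristics [10, 11].

Section 2 collects notations, definitions, and preliminary lemmas. Section 3 contains the algorithm and the main results.

## 2. Preliminaries

### 2.1. Notations

The support of $x$ is $I_1(x)$, and $P_C$ is the set-valued Euclidean projection onto $C$. For an index set $T$, the vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. We write

$$\begin{aligned}&R^T=\{x:I_1(x)\subset T\},\qquad R^T_+=R^T\cap R^n_+,\qquad R^T_{++}=\{x\in R^n_+:I_1(x)=T\},\\&\nabla_Tf=(\nabla f)_T,\qquad h=\|\nabla f\|,\qquad h_T=\|\nabla_Tf\|.\end{aligned}$$

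### 2.2. Definitions

**Definition 1** (see [2]). A point $x\in C$ is *$\alpha$-stationary* if $x\in P_C(x-\alpha\nabla f(x))$. The function $f$ is *$2s$-restricted strongly smooth* ($2s$-RSS) if, for some $L$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2\quad\text{whenever }|I_1(x)\cup I_1(y)|\le2s.$$

**Definition 2** (see [3]). Fix $\theta\in(0,1]$. For $x\in C$, let $\mathcal A(x)$ consist of the points $x+\theta(y-x)\ne x$ with $y\in P_C(x-\alpha\nabla f(x))$ for some $\alpha>0$. With $\sup\emptyset=0$, put

$$\Lambda(x)=\sup_{z\in\mathcal A(x)}\frac{\|\nabla f(z)-\nabla f(x)\|}{\|z-x\|}.$$

Thus $L_k=\Lambda(x^k)$. Replacing $\nabla f$ by $\nabla_Tf$ in the numerator defines $\Lambda_T(x)\le\Lambda(x)$. The unconstrained counterpart of $\sup_C\Lambda$ is the least $\Lambda^*\in[0,\infty]$ such that

$$\|\nabla f(x-\alpha\nabla f(x))-\nabla f(x)\|\le\Lambda^*\alpha\|\nabla f(x)\|\qquad(x\in R^n,\ \alpha>0).\tag{3}$$

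**Definition 3.** For $t>0$, let $\Psi(t)$ be the least number such that

$$f\Big(x-\frac tL\nabla f(x)\Big)\le f(x)-\frac{t-\Psi(t)}{L}\|\nabla f(x)\|^2\tag{4}$$

for all $n$, all $L>0$, all $f\in C^1(R^n)$ with $L$-Lipschitz slope, and all $x$. For $L$-Lipschitz gradients, the corresponding number is $t^2/2$.

**Definition 4.** A *descent curve* is a curve $\gamma:[0,\infty)\to R^n$ that satisfies $\gamma'=-\nabla f(\gamma)/h(\gamma)$ until it first meets a critical point and is constant afterwards. We write $p=-\nabla f\circ\gamma$.

By Peano's theorem, a descent curve starts from every point. It satisfies $p=\|p\|\gamma'$ and $(f\circ\gamma)'=-\|p\|$ almost everywhere.

### 2.3. Lemmas

**Lemma 1** (see [2]). *The elements of $P_C(w)$ are obtained by keeping $s$ largest entries of $\max(w,0)$ and setting the others to zero.*

**Lemma 2.** *Let $\gamma$ be a descent curve. If $h$ is $L$-Lipschitz on an open set containing $\gamma([0,\ell])$, then $p$ is $L$-Lipschitz on $[0,\ell]$.*

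*Proof.* Since $p$ is continuous and stays zero once it vanishes, we may assume $p\ne0$ on $[0,\ell)$. For $\xi\in C_c^\infty((0,\ell);R^n)$,

$$\int_0^\ell h(\gamma+\epsilon\xi)\|\gamma'+\epsilon\xi'\|\ge f(\gamma(0))-f(\gamma(\ell))=\int_0^\ell h(\gamma).$$

Use $h(\gamma+\epsilon\xi)\le h(\gamma)+L|\epsilon|\|\xi\|$ and let $\epsilon\to0$ from both sides. This gives $|\int\langle p,\xi'\rangle|\le L\int\|\xi\|$, so the distributional derivative of $p$ is bounded by $L$. □

If $h$ is globally $L$-Lipschitz, we can reparametrize $\gamma$ by the solution of the Lipschitz equation $\sigma'=\|p(\sigma)\|$, $\sigma(0)=0$. The resulting *gradient flow* $\zeta=\gamma\circ\sigma$ exists for all positive times and satisfies

$$\zeta'=-\nabla f(\zeta),\qquad\|\zeta''\|\le L\|\zeta'\|\quad\text{a.e.}\tag{5}$$

**Lemma 3.** *Let $h$ be $L$-Lipschitz on a neighborhood of the closed ball with center $x$ and radius $\|d\|+\sqrt{h(x)\|d\|/L}$. Then*

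$$|f(x+d)-f(x)-\langle\nabla f(x),d\rangle|\le\tfrac43\sqrt{Lh(x)}\,\|d\|^{3/2}+\tfrac23L\|d\|^2.\tag{6}$$

*Proof.* Let $\gamma$ be a descent curve from $x$, $r=\|d\|$, and $\varphi(\tau)=(1-\tau/\ell)^2$. The path $\gamma+\varphi d$ joins $x+d$ to $\gamma(\ell)$, so

$$f(x+d)-f(x)\le\int_0^\ell\big[(\|p\|+L\varphi r)\|\gamma'+\varphi'd\|-\|p\|\big].$$

We estimate the right side using

$$\begin{aligned}\|p\|\,\|\gamma'+\varphi'd\|&\le\|p\|+\varphi'\langle p,d\rangle+\tfrac12(h(x)+L\tau)\varphi'^2r^2,\\ \|\gamma'+\varphi'd\|&\le1+|\varphi'|r,\\ \int_0^\ell\varphi'\langle p,d\rangle&\le\langle\nabla f(x),d\rangle+Lr\int_0^\ell\varphi.\end{aligned}$$

The last line follows from integration by parts and Lemma 2. The integrals of $\varphi$, $\varphi|\varphi'|$, $\varphi'^2$, and $\tau\varphi'^2$ are $\ell/3$, $1/2$, $4/(3\ell)$, and $1/3$. Hence

$$f(x+d)-f(x)-\langle\nabla f(x),d\rangle\le\tfrac23\big(Lr\ell+h(x)r^2/\ell+Lr^2\big).$$

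Take $\ell=\sqrt{h(x)r/L}$, or let $\ell\to0$ if this number is zero. The same argument for $-f$ completes the proof. □

## 3. Main Results

We first state a version of gradient projection that does not require computing $L_k$.

**Algorithm 1**

*Step 1.* Choose $x^0\in C$, $\varepsilon\ge0$, and $0<\alpha\le1/(64L)$, with $L$ as in (H1) below. Set $k=0$.

*Step 2.* Choose $x^{k+1}\in P_C(x^k-\alpha\nabla f(x^k))$, and let $\Gamma=I_1(x^{k+1})$.

*Step 3.* Stop if $\|\nabla_\Gamma f(x^{k+1})\|\le\varepsilon$ and $\|x^{k+1}-x^k\|\le\alpha\varepsilon$. Otherwise increase $k$ by one and return to Step 2.

The following assumptions are used only where they are named.

(H1) For every $T$ with $|T|\le2s$, the function $h_T$ is $L$-Lipschitz on $R^T$.

(H2) $f_*:=\inf_Cf>-\infty$.

The next lemma passes from one direction to all directions. For $C^2$ functions it follows from the symmetry of the Hessian. For $C^1$ functions we use the sup-convolution of Lasry and Lions [12].

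**Lemma 4.** *Let $\Omega$ be open and convex. Suppose that, for each compact $K\subset\Omega$, inequality (3) holds with constant $L$ for all $x\in K$ and $0<\alpha\le\alpha_K$, where $\alpha_K>0$. Then $h$ is $L$-Lipschitz on $\Omega$.*

*Proof.* Fix a segment $\Sigma\subset\Omega$ with unit direction $e$, and a compact convex neighborhood $K\subset\Omega$ of it. For $y\in\Sigma$, put

$$f^\alpha(y)=\max_{x\in K}\Big\{f(x)-\frac{\|x-y\|^2}{2\alpha}\Big\},\qquad Q_\alpha=\frac{f^\alpha-f}{\alpha}.$$

Any maximizer $x_y$ satisfies $\|x_y-y\|\le2\alpha\max_Kh$. For small $\alpha$ it is therefore interior, and $y=x_y-\alpha\nabla f(x_y)$. Uniform continuity of $\nabla f$ on $K$ then gives $Q_\alpha\to h^2/2$ uniformly on $\Sigma$.

The function $f^\alpha$ is Lipschitz on $\Sigma$. At $y$ it is touched from below by $f(x_y)-\|x_y-\cdot\|^2/(2\alpha)$. Thus its derivative along $\Sigma$, where it exists, is $\langle\nabla f(x_y),e\rangle$. Almost everywhere on $\Sigma$,

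$$|Q_\alpha'(y)|\le\frac{\|\nabla f(x_y)-\nabla f(y)\|}{\alpha}\le Lh(x_y)=Lh(y)+o(1),$$

with a uniform error. Integrating and letting $\alpha\to0$ shows that $h^2/2$ is Lipschitz on $\Sigma$ with $|(h^2/2)'|\le Lh$. Hence $\sqrt{h^2+\epsilon}$ is $L$-Lipschitz on $\Sigma$ for every $\epsilon>0$. □

We shall use the following *normalization* when $g=\nabla f(x)\ne0$. Replace $f$ by
$$\xi\mapsto L\|g\|^{-2}\big(f(x+\|g\|\xi/L)-f(x)\big).$$
Then $x=0$, $f(0)=0$, $L=1$, and $e=-\nabla f(0)$ is a unit vector. The gradient step ends at $te$, where $t=\alpha L$ in the original variables.

Let $\gamma$ be a descent curve from $0$. By Lemma 2, $\|p(\tau)-e\|\le\tau$. For $\tau<1$, the angle between $\gamma'(\tau)$ and $e$ is therefore at most $\arcsin\tau$, which means

$$\|\gamma'(\tau)-e\|\le\sqrt{1+\tau}-\sqrt{1-\tau}.$$

The right side divided by $\tau$ is increasing, and the right side has integral $\frac43(\sqrt2-1)<\frac59$ over $[0,1]$. Consequently,

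$$\delta:=\|te-\gamma(t)\|\le\tfrac59t^2\qquad(0<t\le1).\tag{7}$$

**Lemma 5.** *Let $z=x-\alpha\nabla f(x)\ne x$. If $h$ is $L$-Lipschitz on the open ball with center $x$ and radius $3\|z-x\|$, then*
$$\|\nabla f(z)-\nabla f(x)\|\le\tfrac92L\|z-x\|.$$

*Proof.* Normalize as above. If $t\ge4/7$, then $\|\nabla f(te)+e\|\le2+t\le\frac92t$.

Let $t<4/7$ and $b=\nabla f(te)-\nabla f(\gamma(t))$. By Lemma 2, it suffices to show $\|b\|\le\frac72t$, so assume $b\ne0$. We compare two Taylor approximations, a standard device (compare [13]).

Let $v=\frac{\sqrt3}{2}\delta\,b/\|b\|$ and $z_\pm=\frac12(te+\gamma(t))\pm v$. The difference of the affine approximations of $f$ at $te$ and at $\gamma(t)$ changes by $\sqrt3\,\delta\|b\|$ between $z_-$ and $z_+$. This change is a signed sum of four Taylor remainders.

By (6), a remainder at distance $r$ is at most $\omega(r)=\frac43\sqrt{1+t}\,r^{3/2}+\frac23r^2$ in absolute value. Lemma 3 applies because $r\le\frac{1+\sqrt3}2\delta$ gives $t+r+\sqrt{(1+t)r}<3t$. The four squared distances have mean $\delta^2$, and $\omega$ is concave as a function of $r^2$. Using (7),

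$$\|b\|\le\frac{4\omega(\delta)}{\sqrt3\,\delta}\le3.08\sqrt{(1+t)\delta}+1.54\,\delta\le3.4\,t.\qquad□$$

The next lemma supplies the nearly extremal functions for Theorem 2. Subscripts denote partial derivatives.

**Lemma 6.** *For each $\epsilon\in(0,1/4)$, there is $W\in C^1(R^2)$ with bounded Lipschitz gradient such that:*

*(a) $\mathcal V:=\frac12W_Y^2-W_X$ vanishes for $X\le0$, and $\|\mathcal V_Y\|_\infty<1$;*

*(b) $W(X,2X)=-2X$ and $\nabla W(X,2X)=(2,-2)$ for $X\le0$;*

*(c) $W(0,-1)\ge\frac{10}3-6\epsilon$.*

*Proof.* For $\mu\le-\epsilon$, define

$$U(\mu,Z)=\max_{0\le a\le2}\big(-aZ+\tfrac12\mu a^2-\tfrac1{12}a^3\big).$$

The unique maximizer $u$ is $0$ for $Z\ge0$, is $2$ for $Z\le2\mu-1$, and solves $Z=\mu u-u^2/4$ in between. In that middle region, $u_Z=-1/(|\mu|+u/2)$ and $u_\mu=-uu_Z$. Hence $u$ is Lipschitz, and

$$U_Z=-u,\qquad U_\mu=\tfrac12u^2,\qquad-\frac2{1+|\mu|}\le uu_Z\le0\quad\text{a.e.}\tag{8}$$

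Choose $X_1>0$ and smooth functions $\mu$, $c$, $\chi$, in this order, as follows.

- $\mu(X)=X-2\epsilon$ for $X\le0$, and $\mu=-1$ for $X\ge X_1$. On $[0,X_1]$, we require $-1\le\mu\le-\epsilon$ and $-\epsilon\le\mu'\le1$.
- $c=0$ for $X\le0$, and $c''=1-\mu'$ for $X\le X_1$. Beyond $X_1$, we require $0\le c''\le1$, with $c''=0$ for large $X$. In particular, $c'$ is bounded.
- $\chi'$ has compact support, $0\le\chi'\le1$, and $\chi'=1$ on $[-3,0]$. It varies so slowly that $\|c'\|_\infty(2+\|c'\|_\infty)\|\chi''\|_\infty\le\epsilon$.

With $Z=Y-c(X)$, set $w(X,Y)=U(\mu(X),Z)-c'(X)\chi(Z)$. Then

$$v:=-w_Y=u+c'\chi',\qquad w_X=\tfrac12\mu'u^2+c'v-c''\chi.$$

Both are bounded and Lipschitz, and $V=\frac12w_Y^2-w_X$ vanishes for $X\le0$. For $X\ge0$, we have $\chi'=1$ wherever $u_Z\ne0$, so

$$V_Y=(1-\mu')uu_Z+c''\chi'+(v-c')c'\chi''.$$

The last term has absolute value at most $\epsilon$. On $[0,X_1]$, the first two terms sum to $(1-\mu')(uu_Z+\chi')$, and $|uu_Z+\chi'|\le1$ by (8). Beyond $X_1$, they lie in $[-1,0]$ and $[0,1]$, respectively. Thus $|V_Y|\le1+2\epsilon$.

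Finally, let $\kappa=1-\epsilon$ and

$$W(X,Y)=\kappa w(\kappa X,Y-2X)-2Y+2X.$$

Then $\mathcal V(X,Y)=\kappa^2V(\kappa X,Y-2X)$ and $\kappa^2(1+2\epsilon)<1$, which proves (a). Both $w$ and $\nabla w$ vanish on $\{X\le0,\ Y=0\}$, which proves (b). Taking $a=2$ in the definition of $U$ gives $W(0,-1)\ge2+\kappa(\frac43-4\epsilon)$, which proves (c). □

**Lemma 7.** *Assume (H1). Let $x\in C$, $0<\alpha\le1/(64L)$, $x^+\in P_C(x-\alpha\nabla f(x))$, and $\Gamma=I_1(x^+)$. Then*

$$f(x)-f(x^+)\ge\max\Big\{\frac{\|x^+-x\|^2}{4\alpha},\ \frac\alpha5\|\nabla_\Gamma f(x^+)\|^2\Big\}.\tag{9}$$

*Proof.* Put $g=\nabla f(x)$, $w=x-\alpha g$, $t=\alpha L$, and

$$\begin{aligned}&B=\{i\in I_1(x):w_i\le0\},\qquad D=I_1(x)\setminus(\Gamma\cup B),\\&N=\Gamma\setminus I_1(x),\qquad A=\Gamma\cup D.\end{aligned}$$

Let $y=w_A$, so that $x^+=y-y_D$. If $D\ne\emptyset$, a positive entry was discarded. Then $|\Gamma|=s$ and $|N|\ge|D|$, and Lemma 1 gives $\|y_D\|\le\|w_N\|=\alpha\|g_N\|$. This bound is trivial if $D=\emptyset$. Since $g_ix_i>0$ on $B$,

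$$\begin{aligned}\Delta&:=\langle g,x-y\rangle\ge\alpha\|g_A\|^2,\\ G&:=\langle g,x-x^+\rangle\ge\Delta-\alpha\|g_D\|\|g_N\|\ge\Delta/2.\end{aligned}\tag{10}$$

We compare the step with a continuous path $\zeta$ on $[0,\alpha]$. Start at $x$ with $T(0)=A\cup B$, which has at most $2s$ elements, and follow the gradient flow (5) of $f$ restricted to $R^{T(0)}$. Whenever coordinates in $B$ reach zero, delete them from the index set and continue in the smaller subspace. There are finitely many deletions.

Let $T(\tau)$ be the current index set, $v=-\zeta'$, and $\bar x=\zeta(\alpha)$. Put

$$E=\int_0^\alpha\|v\|^2=f(x)-f(\bar x),\qquad\sigma=\sqrt{E/\alpha}.$$

Then $\int_0^\alpha\|v\|\le\alpha\sigma$. Define $b(\tau)\in R^{A\cup B}$ by $b_i=\nabla_if(\zeta)-g_i$ while $i\in T(\tau)$, and keep $b_i$ constant after $i$ is deleted. By (5), $b$ is absolutely continuous with $\|b'\|\le L\|v\|$. Hence $\|b\|\le t\sigma$.

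Write $T=T(\alpha)\supset A$. Averaging the identity $g_T=(v-b)_T$ over $[0,\alpha]$ gives

$$\|g_T\|\le(1+t)\sigma,\qquad h_T(\bar x)\le(1+2t)\sigma.\tag{11}$$

The vector $q=\bar x-y$ lies in $R^T$. For $i\in A$, we have $q_i=-\int_0^\alpha b_i$. For $i\in B\cap T$, we have $0\le q_i=w_i-\int_0^\alpha b_i\le-\int_0^\alpha b_i$. Therefore

$$\|q\|\le t\alpha\sigma,\qquad\|x^+-\bar x\|\le\|q\|+\alpha\|g_N\|\le(1+2t)\alpha\sigma.\tag{12}$$

Also,

$$|E-\langle g,x-\bar x\rangle|=\Big|\int_0^\alpha\langle b,v\rangle\Big|\le tE.\tag{13}$$

Thus $\Delta=\langle g,x-\bar x\rangle+\langle g_T,q\rangle\ge(1-2t-t^2)E$, and (10) gives $G\ge0.48E$.

Apply (6) in $R^T$ between $\bar x$ and $x^+$. Together with (11)–(13) and $\|\nabla_Tf(\bar x)-g_T\|\le t\sigma$, this yields

$$\begin{aligned}f(x^+)-f(x)+G&\le\Big[t+t(1+2t)+(1+2t)^2\big(\tfrac43\sqrt t+\tfrac23t\big)\Big]E\\&\le0.24E\le G/2.\end{aligned}$$

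So $f(x)-f(x^+)\ge G/2$. The inequality $\|x^+-w\|\le\|x-w\|$ gives $G\ge\|x^+-x\|^2/(2\alpha)$. Finally, (H1), (11), and (12) give

$$\alpha\|\nabla_\Gamma f(x^+)\|^2\le\alpha h_T(x^+)^2\le(1+t)^2(1+2t)^2E\le1.1E\le\tfrac52G.\qquad□$$

**Theorem 1.** *Let $f\in C^1(R^n)$, and let $|T|=s$.*

*(1) $\operatorname{Lip}(h)\le\Lambda^*\le\frac92\operatorname{Lip}(h)$, with infinite values allowed.*

*(2) If $\Lambda\le L$ on $C$, then $h_T$ is $L$-Lipschitz on $R^T_+$.*

*(3) Suppose that $\nabla f$ grows at most linearly. Then $\Lambda_T$ is locally bounded on $R^T_{++}$ if and only if $h_T$ is locally Lipschitz there.*

*(4) If $\nabla_Tf$ is not locally Lipschitz on $R^T_+$, then all vectors $c$ for which $f+\langle c,\cdot\rangle$ has $\sup_C\Lambda<\infty$ lie in one affine hyperplane.*

*Proof.*

(1) Combine Lemmas 4 and 5.

(2) Let $K\subset R^T_{++}$ be compact. For all $x\in K$ and uniformly small $\alpha$, the entries of $x-\alpha\nabla f(x)$ in $T$ are positive and exceed all others. By Lemma 1, the corresponding point of the arc is $x-\theta\alpha\nabla_Tf(x)$. Apply Lemma 4 to $f|_{R^T}$ on $R^T_{++}$ and pass to the closure.

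(3) The argument for (2) uses only $\Lambda_T$ and works on any ball in $R^T_{++}$. This proves necessity.

Conversely, let $h_T$ be $L$-Lipschitz on a ball of $R^T$ with center $\bar x$ and radius $4\rho$, contained in $R^T_{++}$. Take $x\in R^T$ with $\|x-\bar x\|<\rho$, and $z=x+\theta(y-x)\in\mathcal A(x)$. If $\|z-x\|<\theta\rho$, then $y$ has support $T$, so $z=x-\theta\alpha\nabla_Tf(x)$. Lemma 5 in $R^T$ bounds the quotient by $\frac92L$. For the remaining $z$, linear growth bounds the quotient uniformly in $x$.

(4) Otherwise there are affinely independent such vectors $c^0,\dots,c^n$. By (2), each $\|\nabla_Tf+c^j_T\|^2$ is locally Lipschitz on $R^T_+$. Subtracting shows that each $\langle c^j-c^0,\nabla_Tf\rangle$ is locally Lipschitz. Hence so is $\nabla_Tf$, a contradiction. □

Thus the bounded-quotient condition tolerates a non-Lipschitz restricted gradient only for exceptional linear terms. Example 1 below shows that such exceptions exist.

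**Theorem 2.** *The function $\Psi$ of Definition 3 has the following properties.*

*(1) For $0<t\le1$,*
$$\Psi(t)\le\tfrac12t^2+\tfrac59t^2(1-t)+\tfrac{25}{54}t^4\le\tfrac{26}{27}t.$$

*(2) $\Psi(8/5)>8/5$, even if only convex functions on $R^2$ are allowed.*

*(3) As $t\to0$,*
$$\Psi(t)=\tfrac12t^2+\tfrac13t^6+o(t^6).$$

*Proof.* We use the normalization and the notation of (7).

(1) Write $\|p(t)\|=1-t+\eta$, where $0\le\eta\le2t$. The Lipschitz bounds from both endpoints give

$$\|p(\tau)\|\ge1-\tau+\max\{\eta-2(t-\tau),0\}.$$

Hence $f(\gamma(t))\le-t+t^2/2-\eta^2/4$. Integrating the slope along the segment from $\gamma(t)$ to $te$, we obtain

$$f(te)+t\le\frac{t^2}2-\frac{\eta^2}4+(1-t+\eta)\delta+\frac{\delta^2}2\le\frac{t^2}2+(1-t)\delta+\frac32\delta^2.$$

Now use (7). The resulting bound, divided by $t$, has derivative $(19-20t+25t^2)/18>0$ and equals $26/27$ at $t=1$.

(2) Consider the convex function

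$$f(x_1,x_2)=x_2+\int_0^{|x_1|}\sqrt{\xi^2+2\xi}\,d\xi,\tag{14}$$

which resembles Müller's example in [8]. Its slope is $1+|x_1|$, and $\nabla f(1,0)=(\sqrt3,1)$. A step of size $8/5$ from $(1,0)$ gives $|x_1|>1.77$. The integrand is concave, so the trapezoid bound shows that $f$ increases by at least

$$0.77\cdot\frac{1.73+2.58}{2}-1.6>0.$$

(3) *Upper bound.* Let $t\le1/2$ and $k=-p'-e$. Since $\|e+k\|\le1$, we have $\|k\|\le2$ and $\langle k,e\rangle\le-\|k\|^2/2$. Put

$$m(\tau)=\int_0^\tau\|k\|,\qquad M=\int_0^tm=\int_0^t(t-\tau)\|k\|,\qquad J=\frac12\int_0^t(t-\tau)\|k\|^2.$$

The Cauchy–Schwarz inequality gives $M\le t\sqrt J$. Treating the part $\tau>t-\ell$ separately gives $m(t)\le2\ell+\sqrt{2tJ/\ell}$ for every $\ell>0$. Thus $m(t)\le4(tJ)^{1/3}$.

We have $\|p(\tau)-(1-\tau)e\|\le m(\tau)$ and $\|p(\tau)\|\ge1-\tau$. Projection onto the ball of radius $1-\tau$ is nonexpansive, so $\|\gamma'(\tau)-e\|\le m(\tau)/(1-t)$. On $[0,t]$, the vector $\rho(\tau)=\tau e-\gamma(\tau)$ therefore satisfies

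$$\|\rho(\tau)\|\le\frac M{1-t},\qquad\langle e,\rho(\tau)\rangle=\frac12\int_0^\tau\|\gamma'-e\|^2\le2m(t)M.$$

The Taylor remainder
$$\mathcal R(\tau)=f(te)-f(\gamma(\tau))+\langle p(\tau),te-\gamma(\tau)\rangle$$
has derivative $\langle p',te-\gamma\rangle$, and $\mathcal R(0)=f(te)+t$. Hence

$$\begin{aligned}f(te)+t&=\mathcal R(t)+\int_0^t\langle e+k,(t-\tau)e+\rho\rangle\\&\le\mathcal R(t)+\tfrac12t^2-J+3m(t)M.\end{aligned}$$

Bound $\mathcal R(t)$ by (6) with $d=\rho(t)$, and write $J=a^4t^6$ with $a\ge0$. Then $M\le a^2t^4$, and

$$\frac{f(te)+t-t^2/2}{t^6}\le\frac{4\sqrt{1+t}}{3(1-t)^{3/2}}a^3-\Big(1-\frac83t^2\Big)a^4+12t^{1/3}a^{10/3}.$$

The right side is negative for large $a$, uniformly in $t\le1/2$. As $t\to0$, its supremum therefore tends to $\max_{a\ge0}(\frac43a^3-a^4)=\frac13$.

*Lower bound.* Fix $\epsilon$ and take $W$ from Lemma 6. The constants in the $O$-terms may depend on $\epsilon$. Let $\beta(\xi)=1-\min\{\max\{\xi,0\},t\}$ and

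$$f(x_1,x_2)=-\int_0^{x_1}\beta+t^6W(X,Y),\qquad X=\frac1{t^2}\int_t^{x_1}\frac{d\xi}{\beta(\xi)},\qquad Y=\frac{x_2}{t^4}.$$

Then $f\in C^1(R^2)$, and

$$\nabla f=\Big(-\beta+\frac{t^4W_X}{\beta},\ t^2W_Y\Big),\qquad h^2=\beta^2+2t^4\mathcal V+\frac{t^8W_X^2}{\beta^2}.$$

For small $t$, the function $h$ is Lipschitz and equals $1+O(t)$. The last term of $h^2$ has partial derivatives $O(t^6)$ in $x_1$ and $O(t^4)$ in $x_2$. Almost everywhere, the following bounds hold.

- For $x_1<t$, we have $\mathcal V=0$ and $h\ge\beta$. So $|\partial_1h|\le1+O(t^6)$ and $\partial_2h=O(t^4)$.
- For $x_1>t$, the function $\beta$ is constant. So $\partial_1h=O(t^2)$ and $|\partial_2h|\le\|\mathcal V_Y\|_\infty+O(t)$.

By Lemma 6(a), $h$ has a Lipschitz constant $L=1+O(t^6)$.

Start at $x=(0,\,2t^2\log(1-t))$. There $X=t^{-2}\log(1-t)$ and $Y=2X$, so Lemma 6(b) gives

$$f(x)=2t^5+t^6+O(t^7),\qquad\nabla f(x)=(-1+2t^4,-2t^2),\qquad h(x)^2=1+4t^8.$$

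The point $z=x-t\nabla f(x)$ equals $(t-2t^5,\,-t^4+O(t^5))$. Its scaled coordinates are $X=O(t^3)$ and $Y=-1+O(t)$. Hence

$$f(z)=-t+\tfrac12t^2+2t^5-2t^6+t^6W(0,-1)+O(t^7).$$

Since $\nabla f$ is bounded uniformly in $t$, replacing the stepsize $t$ by $t/L$ changes this value by $O(t^7)$. By (4) and Lemma 6(c),

$$\Psi(t)\ge\tfrac12t^2+\big(W(0,-1)-3\big)t^6+O(t^7)\ge\tfrac12t^2+\big(\tfrac13-6\epsilon\big)t^6+O(t^7).$$

Let $t\to0$ and then $\epsilon\to0$. □

**Remark 1.** For $\alpha=1/(2L)$, part (1) gives $f(x-\alpha\nabla f(x))\le f(x)-\frac\alpha2\|\nabla f(x)\|^2$. This is the only use of smoothness in the standard analysis of Nesterov's method; see [5, Section 3.1]. Its $O(L\|x^0-x^*\|^2/k^2)$ rate therefore holds for convex $C^1$ functions with a minimizer $x^*$ and $L$-Lipschitz slope.

**Remark 2.** The factor $9/2$ in Theorem 1 cannot be lowered below $1+\sqrt2$. In (14), take $x_1=a^2\alpha^2/2$ with $a=1+1/\sqrt2$. As $\alpha\to0$, the quotient in (3) tends to $a+\sqrt{2a-a^2}=1+\sqrt2$.

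**Theorem 3.** *Assume (H1) and (H2).*

*(1) If $\varepsilon>0$, Algorithm 1 stops after at most $1+5(f(x^0)-f_*)/(\alpha\varepsilon^2)$ iterations.*

*(2) If $\varepsilon=0$, then either it stops at an $\alpha$-stationary point or every accumulation point of $\{x^k\}$ is $\alpha$-stationary, with the $\alpha$ chosen in Step 1.*

*Proof.* By (9), each iteration that does not stop decreases $f$ by at least $\alpha\varepsilon^2/5$. This proves (1).

For $\varepsilon=0$, stopping means $x^{k+1}=x^k$, which is $\alpha$-stationarity. Otherwise (9) gives

$$\sum_k\|x^{k+1}-x^k\|^2\le4\alpha(f(x^0)-f_*).$$

Thus $x^{k_j}\to x^*$ implies $x^{k_j+1}\to x^*$. Since $\nabla f$ is continuous and $P_C$ has closed graph, $x^*\in P_C(x^*-\alpha\nabla f(x^*))$. □

Assumption (H1) holds whenever each $\nabla_Tf$ with $|T|\le2s$ is Lipschitz on $R^T$, and hence for every convex $2s$-RSS function. The next example shows that neither (H1) nor boundedness of $\Lambda$ implies $2s$-RSS.

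**Example 1.** Let $n>s\ge2$, $u=(x_1+x_2,\,x_1-x_2)$, and $f(x)=\|u\|_{3/2}^2$. This function is convex, nonnegative, and $C^1$. It is not $2s$-RSS, because

$$f(1+\xi,1-\xi,0,\dots,0)=4(1+|\xi|^{3/2})^{4/3}.$$

If $\{1,2\}\subset T$, then $h_T=h=(8\|u\|_{3/2}\|u\|_1)^{1/2}$. This is a geometric mean of two equivalent norms of $u$, so it is Lipschitz. On every other $R^T$, the function $f$ is quadratic. Thus (H1) holds.

To see that $\sup_C\Lambda<\infty$, note that $\nabla_if(x)=0$ whenever $x_i=0$. So the projection is $\max(x-\alpha\nabla f(x),0)$. The arc is trivial if $x_1=x_2=0$, and otherwise homogeneity lets us assume $x_1^2+x_2^2=1$. Linear growth bounds the quotient when $\|z-x\|\ge\theta/10$. For closer $z$, there are two cases.

- If $\min(x_1,x_2)>1/2$, no coordinate is clipped, and Theorem 1(1) applies.
- Otherwise $x$ is at distance more than $1/4$ from $\{x_1=\pm x_2\}$, and the Hessian is uniformly bounded on $[x,z]$.

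## 4. Conclusions

The quotient behind the stepsize of Li, Sun, and Qu is governed by the Lipschitz constant of the gradient norm. This scalar condition suffices for descent at stepsize $1/L$, for Nesterov's rate, and, in its restricted form, for sparse gradient projection with a constant stepsize. Its worst-case cost in the normalized descent inequality is $(\frac13+o(1))(\alpha L)^6$.

Three points remain open. On $C$, our equivalence is local and concerns the gradient components on the support. The best constant in Theorem 1(1) is located only in $[1+\sqrt2,\,9/2]$. The stepsize threshold for guaranteed descent, which is $2/L$ for Lipschitz gradients, is located only between $1/L$ and $8/(5L)$.
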